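# The exact threshold for generic differentiability of Gaussian probability functions of polynomial inequality systems in high dimension

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C15, 14B05.

*Key words and phrases.* Probabilistic constraint, gradient formula, spheric-radial decomposition, constraint qualification, rational singularity.

**Abstract**

We study probability functions of inequality systems that are continuously differentiable in $n$ decision variables and polynomial of degree at most $d$, where $d\ge 2m$, in an $m$-dimensional Gaussian vector. Convexity, compactness and Slater's condition are not assumed. For all sufficiently large $m$, we prove that such functions are generically continuously differentiable at every decision if and only if $n<\binom{2m-1}{m}-m$. A spheric-radial gradient formula then holds everywhere. For every $m\ge2$, the threshold is determined within a factor of four. The main step is to compute, for large $m$, the codimension of the set of non-rational hypersurface singularities.

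## 1 Introduction

The probability that a decision $x\in\mathbb R^n$ satisfies a system of $p$ random inequalities is

$$\varphi(x):=\mathbb P(g(x,\xi)\le0),\qquad g:\mathbb R^n\times\mathbb R^m\to\mathbb R^p. \tag{1}$$

Let $m,d\ge2$, and let $\mathcal P$ be the space of real polynomials of degree at most $d$ in $m$ variables. Our standing assumptions are

$$\begin{array}{l} g_j(x,\cdot)\in\mathcal P,\text{ with coefficients continuously differentiable in }x\quad(j=1,\dots,p),\\ \xi\sim\mathcal N(0,R)\text{ with }R=LL^T\text{ positive definite.}\end{array} \tag{2}$$

Algorithms for probabilistic constraints [14] need $\nabla\varphi$ at points that are not known in advance. The classical derivative formulae [10, 16, 18] require compact feasible sets and a constraint qualification. Van Ackooij and Henrion [19, 20] removed compactness for Gaussian systems that are convex in $\xi$. They obtain continuous differentiability from a growth condition, Slater's condition and the local pairwise linear independence of active gradients. Extensions cover nonsmooth convex data [8], set-valued mappings [22] and nonconvex quadratic forms [21].

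Without convexity, even the requirement that active gradients $\nabla_zg_j$ be nonzero cannot generically be met at all decisions, because critical points persist under perturbation. Whether a critical point does any harm depends on the dimension.

**Example 1.1** *Let $\xi$ be standard Gaussian. For $g=z_1z_2-x$, the derivative of $\varphi$ has a logarithmic singularity at $x=0$. For $g=z_1z_2+z_3^2-x$, the gradient $\nabla_zg$ again vanishes at an active point, but $\varphi$ is continuously differentiable by Theorem 3.1.*

With more decision variables, more degenerate critical points become unavoidable. We ask how many decision variables it takes before differentiability is lost in a way that no small perturbation can repair. Put

$$N_m:=\binom{2m-1}{m},\qquad n^*(m):=N_m-m .$$

Our main result, Theorem 5.1, answers this question for $d\ge2m$ and $m\ge m_0$, where $m_0$ is an absolute constant that we do not compute.

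- If $n<n^*(m)$, then for every system (2), almost every perturbation by polynomials in $\xi$ makes $\varphi$ continuously differentiable on all of $\mathbb R^n$. The number of inequalities plays no role.
- If $n\ge n^*(m)$, then there is an open set of systems whose probability functions all have a point of nondifferentiability.

For every $m\ge2$, the second assertion holds as stated, and the first holds for $n<N_{m-1}$. Note that $N_{m-1}>n^*(m)/4$. For instance, with $m=10$ and $d=20$, generic differentiability holds for $n<24310$ and fails for $n\ge92368$.

The proof has two parts. Section 3 shows that rationality of singularities can serve as a constraint qualification. The continuity of fibre integrals under this hypothesis is due to Aizenbud and Avni [1] in the $p$-adic case and to Reiser [15] in the real case. We give a short direct argument that covers systems of inequalities and unbounded feasible sets.

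Section 4 contains the main work. It shows that, for large $m$, the points of multiplicity $m$ form the unique largest family of non-rational singularities in $m$ variables. The values $n^*(2)=1$ and $n^*(3)=7$ agree with the classification of singularities [2]. For arbitrary $m$, the closest results known to us are a spectral lower bound for the codimension of $\mu$-constant strata [23], codimension bounds polynomial in $m$ from birational rigidity [6], and exponential bounds for the colength of non-log-canonical ideals [4, 11]. A colength bound concerns one ideal. Our difficulty is that the ideal responsible for the singularity moves with the polynomial. Bounding such motions by derivatives of the polynomial is an idea from equisingularity theory [17].

The resulting gradient formula is an integral over the unit sphere, as in [20]. Its integrand requires only the positive roots of univariate polynomials.

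## 2 Preliminaries

### 2.1 Spheric-radial decomposition

We can write $\xi=\eta L\zeta$, where $\eta$ and $\zeta$ are independent, $\eta$ has the Chi-density $\chi$ with $m$ degrees of freedom, and $\zeta$ has the uniform law $\mu_\zeta$ on $\mathbb S^{m-1}$. Let $\gamma$ be the density of $\xi$ and $\mathcal H$ the $(m-1)$-dimensional Hausdorff measure. Suppose that $G$ is smooth and that $\langle\nabla G(z),z\rangle\ne0$ for $\mathcal H$-almost every zero $z$ of $G$. The area formula then gives, for $a\ge0$ or integrable,

$$\int_{G=0}\frac{a\,\gamma}{\|\nabla G\|}\,d\mathcal H=\int_{\mathbb S^{m-1}}\ \sum_{\rho>0:\ G(\rho Lv)=0}\frac{\chi(\rho)\,a(\rho Lv)}{|\langle\nabla G(\rho Lv),Lv\rangle|}\,d\mu_\zeta(v). \tag{3}$$

### 2.2 Rational singularities

We work over an algebraically closed field of characteristic zero. Let $F$ be a prime divisor on a smooth birational model of affine space. Its log discrepancy $A(F)$ is one plus the order along $F$ of the Jacobian of the map to affine space. The log canonical threshold $\operatorname{lct}_a(I)$ of an ideal is the infimum of $A(F)/\operatorname{ord}_FI$ over all $F$ whose image contains $a$. It is attained on any log resolution. We use the following facts.

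**(F1)** The hypersurface $\{f=0\}$ has *rational singularities* at $a$ if and only if $f$ is reduced at $a$ and $A(F)>\operatorname{ord}_Ff$ for every exceptional $F$ whose image contains $a$. Such points are normal [12, 5.24, 5.50, 5.51]. We call the other points of the hypersurface *non-rational*. Points of multiplicity at least $m$ in $m\ge2$ variables are non-rational.

**(F2)** In a flat family, the points at which the geometric fibre has rational singularities form an open set [7].

**(F3)** The threshold does not increase under restriction to an affine subspace through $a$. It does not increase when an ideal primary to $0$ is replaced by an initial ideal. It is additive on sums of ideals in disjoint sets of variables. If $I=(f_1,\dots,f_s)$ and $a$ are real, then $(\sum|f_i|)^{-c}$ is integrable over a real neighbourhood of $a$ for $c<\operatorname{lct}_a(I)$. See [5, 13].

**(F4)** (Inversion of adjunction [12, 5.50].) Let $\tau$ be a coordinate and suppose $\operatorname{lct}_0(I|_{\tau=0})>c$. Then $A(F)\ge\operatorname{ord}_F\tau+c\operatorname{ord}_FI$ for every $F$ whose image contains $0$. The inequality is strict if $F$ is exceptional.

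**(F5)** If a monomial ideal satisfies $\operatorname{lct}_0\le A/b$, then there is $w\ge0$ with $\sum w_i\le A$ and $\langle w,\alpha\rangle\ge b$ for all its exponents $\alpha$ [9].

Let $\mathcal B\subset\mathcal P_{\mathbb C}$ consist of $0$ and all polynomials whose homogenization of degree $d$ defines a hypersurface in $\mathbb P^m_{\mathbb C}$ with a non-rational point. By (F2), $\mathcal B$ is an algebraic set. A polynomial outside $\mathcal B$ is irreducible of degree $d$, because normal projective hypersurfaces of positive dimension are irreducible.

### 2.3 Counting monomials

There are $N_r$ exponents $\alpha\in\mathbb N^r$ with $|\alpha|<r$, and equally many with $|\alpha|=r$. Moreover, $N_{r}/N_{r-1}\to4$. For $w\in\mathbb R_+^r$, put

$$\Gamma(w,b):=\{\alpha\in\mathbb N^r:\langle w,\alpha\rangle<b\},\qquad\Gamma'(w,b):=\{\alpha\in\Gamma(w,b):|\alpha|\le3r/2\}.$$

**Lemma 2.1** *Let $\sum w_i\le r$.*

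1. *$\Gamma(w,r)$ has at least $N_r$ elements with $|\alpha|\le2r+2$.*
2. *Along any sequence with $r\to\infty$ and $b-r\to x\in\mathbb R$, one has $\liminf\#\Gamma'(w,b)/N_r\ge2^x$.*
3. *If, in addition, $x=0$ and $\#\Gamma'(w,b)\le(1+o(1))N_r$, then $\Gamma'(w,b)$ contains all but $o(N_r)$ of the exponents with $|\alpha|<r$.*

**Proof.** Increasing $w$, we may assume $\sum w_i=r$. Run a Pólya urn that starts with one ball of each of $r$ colours, and let $\alpha(t)$ record the first $t$ draws. Then $\alpha(t)$ is uniform on $\{|\alpha|=t\}$, and $(\langle w,\alpha(t)\rangle+r)/(t+r)$ is a bounded martingale starting at $1$. The first time $T$ at which $\langle w,\alpha(T)\rangle\ge b$ is almost surely finite. Optional stopping gives

$$\mathbb E\,\frac1{r+T}\le\frac1{r+b}. \tag{4}$$

Let $Q(t):=t(t+1)\cdots(t+r-1)/r!$. This function is convex and increasing on $\mathbb R_+$, and for integer $t$ it counts the exponents with $|\alpha|<t$. Summing over degrees gives

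$$\#\{\alpha\in\Gamma(w,b):|\alpha|<s\}=\mathbb E\,Q(\min\{T,s\})\qquad(s\in\mathbb N). \tag{5}$$

We shall use $Q(r)=N_r$ and $Q(t+1)/Q(t)=1+r/t$.

For 1., let $\ell$ be the tangent at $y=1/(2r)$ of the convex decreasing function $y\mapsto Q(1/y-r)$. Since $Q'(r)\le Q(r)$,

$$\ell(0)\le(2r+1)N_r\le\tfrac53\left(\tfrac32\right)^{r+1}N_r\le Q(2r+3).$$

Hence $Q(\min\{T,2r+3\})\ge\ell(1/(r+T))$. Take expectations and use (4).

For 2. and 3., we may pass to a subsequence on which $\#\Gamma'/N_r$ is bounded. Put $s:=\lfloor3r/2\rfloor+1$ and $T':=\min\{T,s\}$. Since $Q(s)/N_r$ grows exponentially, (5) shows that $\mathbb P(T>s)$ is exponentially small. Jensen's inequality and (4) then give $\mathbb ET'\ge r+x-o(1)$. Assertion 2. follows because $Q(r+x+o(1))/N_r\to2^x$.

The increments of $Q$ are at least $N_r$ to the right of $r$, and at most $2N_r/3$ to its left for $r\ge2$. For $x=0$, this yields

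$$\#\Gamma'-N_r\ge\tfrac13N_r\,\mathbb E(r-T')_+-o(N_r).$$

Under the hypothesis of 3., therefore, $\mathbb E(r-T')_+\to0$. The number of missing exponents is $\mathbb E(Q(r)-Q(T'))_+=o(N_r)$. □

**Lemma 2.2** *There is $c>0$ such that, for all large $r$ and all $w\in\mathbb R^r$, at least $cN_r$ exponents with $|\alpha|=r$ satisfy $\langle w,\alpha\rangle\le\sum w_i$.*

**Proof.** Subtracting a constant, assume $\sum w_i=0$ and $w\neq0$. Let $\alpha$ be uniform on $\{|\alpha|=r\}$, and put $Z:=\langle w,\alpha\rangle$. The $\alpha_i$ are exchangeable with bounded variance, so $\mathbb EZ=0$ and $\mathbb EZ^2\le C\|w\|^2$.

Sort $w$ and pair $i$ with $i':=r+1-i$. Each pair straddles the median, so $\sum_{i<i'}(w_i-w_{i'})^2\ge\|w\|^2$. Independent random swaps within the pairs preserve the law of $\alpha$. Khintchine's and Jensen's inequalities therefore give

$$\mathbb E|Z|\ge2^{-3/2}\|w\|\,\mathbb E|\alpha_1-\alpha_2|\ge c'\|w\|.$$

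The last step holds because $\alpha_1,\alpha_2$ converge in law to independent geometric variables. Finally, $\mathbb P(Z<0)\ge(\mathbb E|Z|)^2/(4\mathbb EZ^2)$ by the Cauchy–Schwarz inequality. □

## 3 A constraint qualification and a gradient formula

We say that the *rational singularities constraint qualification* holds at $\bar x$ if

$$g_j(\bar x,\cdot)\notin\mathcal B\text{ for all }j,\text{ and no two of these polynomials are proportional.} \tag{RSCQ}$$

This is an open condition, and it permits vanishing gradients.

To handle unbounded feasible sets, we map $z$ to $(1,z)/\|(1,z)\|\in\mathbb S^m$. The image of the Gaussian law has a continuous density $\tilde\gamma$, which vanishes outside the open upper hemisphere. For $G\in\mathcal P$, let $\tilde G$ be its homogenization of degree $d$, restricted to $\mathbb S^m$. On the upper hemisphere, $\tilde G$ has the sign of $G$. Let $\nu_G$ be the measure $\|\nabla\tilde G\|^{-1}\mathcal H$ on the regular zeros of $\tilde G$.

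**Lemma 3.1** *Let $G_0\in\mathcal P\setminus\mathcal B$. There are $C,\theta>0$ such that $\nu_G(\|\nabla\tilde G\|\le\sigma)\le C\sigma^{2\theta}$ for all $\sigma\in(0,1]$ and all $G$ near $G_0$.*

**Proof.** By compactness, it suffices to work near a singular zero $a$ of $\tilde G_0$ in an affine chart. We write $G$ for the equation in that chart. Let $I_G$ be generated by $G$ and all products $\partial_iG\,\partial_lG$. Every divisor along which $I_{G_0}$ vanishes is exceptional near $a$. So (F1) gives $\operatorname{lct}_a(I_{G_0})>1+2\theta$ for some $\theta>0$. This is one half of the criterion in [3].

Let $V(G,\tau)$ be the volume of the set of $z$ near $a$ with $|G(z)|+\|\nabla G(z)\|^2\le\tau$. Fix an integer $q\ge\dim\mathcal P/\theta$. In the variables $(G,z^1,\dots,z^q)$, consider the ideal $\sum_iI_G(z^i)$. Restricting to $G=G_0$ and using (F3), we see that its threshold at $(G_0,a,\dots,a)$ exceeds $q(1+2\theta)$. Markov's inequality gives

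$$\int V(G,\tau)^q\,dG\le C\tau^{q(1+2\theta)},$$

where the integral is over a neighbourhood of $G_0$. Since $V(G,\tau)\le V(G',C\tau)$ whenever $\|G-G'\|\le\tau$, it follows that $V(G,\tau)\le C\tau^{1+\theta}$, uniformly for $G$ in a smaller neighbourhood.

Now consider the zeros of $G$ with $\sigma/2\le\|\nabla G\|\le\sigma$ at which $|\partial_iG|$ is the largest partial derivative. Through each of them, draw a segment of length $c\sigma$ in direction $i$. For small $c$, these segments are disjoint and lie in $\{|G|+\|\nabla G\|^2\le C\sigma^2\}$. The zeros in question therefore have area at most $C\sigma^{1+2\theta}$, and $\nu_G$-measure at most $C\sigma^{2\theta}$. Sum over $i$ and over dyadic values of $\sigma$. □

**Theorem 3.1** *Assume (2), and let (RSCQ) hold at $\bar x$. Then $\varphi$ is continuously differentiable near $\bar x$. If no $g_j(\bar x,\cdot)$ is homogeneous, then for $x$ near $\bar x$,*

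$$\nabla\varphi(x)=-\sum_{j=1}^p\ \int_{\mathbb S^{m-1}}\ \sum_{\rho\in\mathcal R_j(x,v)}\frac{\chi(\rho)\,\nabla_xg_j(x,\rho Lv)}{|\langle\nabla_zg_j(x,\rho Lv),Lv\rangle|}\,d\mu_\zeta(v). \tag{6}$$

*Here $\mathcal R_j(x,v)$ is the set of simple positive roots $\rho$ of $g_j(x,\rho Lv)$ at which all other inequalities hold strictly. The integrals converge absolutely.*

**Proof.** Put $\Phi(G_1,\dots,G_p):=\mathbb P(G_j(\xi)\le0\ \forall j)$. On the open set of tuples satisfying (RSCQ), define

$$\Lambda_j(G)H:=-\int\tilde H\,\prod_{i\ne j}\mathbf 1_{\{\tilde G_i<0\}}\ \tilde\gamma\,d\nu_{G_j}\qquad(H\in\mathcal P).$$

Two nonproportional irreducible polynomials have common zeros of dimension at most $m-2$. Hence $\nu_{G_j}(\tilde G_i=0)=0$ for $i\ne j$.

Insert into the integral a continuous cutoff that vanishes for $\|\nabla\tilde G_j\|\le\sigma$ and equals one for $\|\nabla\tilde G_j\|\ge2\sigma$. The result is continuous in $G$, by the implicit function theorem and dominated convergence. By Lemma 3.1, it converges locally uniformly as $\sigma\to0$. Thus $\Lambda_j$ is continuous.

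Let $G^s$ arise from $G$ by replacing $G_j$ with $G_j+sH$, where $H$ is small. We claim that

$$\Phi(G^1)-\Phi(G^0)=\int_0^1\Lambda_j(G^s)H\,ds .$$

If $H$ is proportional to $G_j$, both sides vanish. Otherwise, the function $u:=-\tilde G_j/\tilde H$ has a nonzero gradient almost everywhere. Almost everywhere, we also have

$$\mathbf 1_{\{\tilde G_j+\tilde H\le0\}}-\mathbf 1_{\{\tilde G_j\le0\}}=-\operatorname{sign}(\tilde H)\,\mathbf 1_{\{0<u<1\}}.$$

On $\{u=s\}$ one has $\|\nabla u\|=\|\nabla(\tilde G_j+s\tilde H)\|/|\tilde H|$, so the claim is the coarea formula for $u$. Consequently $\Phi$, and hence $\varphi$, is continuously differentiable.

The integral defining $\Lambda_j$ is invariant under changes of coordinates. It is also unchanged when $\tilde G_j$ and $\tilde H$ are multiplied by the same positive function. It can therefore be written on $\mathbb R^m$ in the form of the left side of (3). If an irreducible polynomial $G_j$ is not homogeneous, it does not divide $\langle\nabla G_j(z),z\rangle$. So (3) applies, and the chain rule gives (6). □

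## 4 Codimension of the non-rational singularities

Let $Z\ne\{0\}$ be an irreducible subvariety of $\mathcal P_{\mathbb C}$. Let $\Bbbk$ be an algebraic closure of its function field, and $f\in\Bbbk[z]$ its generic member. Let $\partial_1,\dots,\partial_q$ be the partial derivatives of $\Bbbk$ with respect to a transcendence basis over $\mathbb C$. Applying them to the coefficients of $f$ gives a basis $\partial_1f,\dots,\partial_qf$ of the tangent space $T\subset\mathcal P_\Bbbk$. Thus $\operatorname{codim}Z=\operatorname{codim}T$.

We call a set of exponents *free* if no nonzero element of $T$ has all its exponents in that set. A free set has at most $\operatorname{codim}T$ elements with $|\alpha|\le d$.

### 4.1 Frames

**Definition 4.1** *A frame consists of the following data:*

- *a discretely valued field $(E,\operatorname{ord})$ with uniformizer $t$ and valuation ring $O\supset\Bbbk$;*
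- *commuting derivations $X_1,\dots,X_q,Y_1,\dots,Y_m$ of $E$ that annihilate $t$ and preserve $O$, with $X_j|_\Bbbk=\partial_j$ and $Y_i|_\Bbbk=0$;*
- *a point $\psi\in O^m$ such that the matrix $(Y_i\psi_l)$ is nonsingular, with elementary divisors $t^{e_1},\dots,t^{e_m}$, where $e_1\le\dots\le e_m$.*

*With $A_r:=e_1+\dots+e_r$ and $A:=A_m$, we require that $\lambda:=\operatorname{ord}f(\psi)\ge A$. The frame is called centred if $e_1\ge1$ and $\psi\in t^{e_1}O^m$. It is called normal if*

$$Y_i\psi_l=0\ \ (l<i),\qquad Y_i\psi_i=t^{e_i},\qquad Y_i\psi_l\in t^{e_i}O\ \ (l>i). \tag{7}$$

The derivations of a frame never decrease $\operatorname{ord}$. An *extension* of a frame enlarges the valued field and extends the derivations, keeping $t$ and $\psi$.

**Lemma 4.1**

1. *If $f$ has a non-rational point in $\Bbbk^m$, there is a frame with $\lambda>e_m$. If $0$ is such a point, this frame can be chosen to be centred or to have $e_1=0$.*
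2. *After a permutation of the variables $z_l$, every frame can be replaced by a normal one with the same $e_i$ and $\lambda$. Centred frames remain centred.*

**Proof.** By (F1), there is a divisor $F$ whose image contains the point and which satisfies $\operatorname{ord}_Ff\ge A(F)$. It is either exceptional or a multiple component of $\{f=0\}$. Identify the completed local ring at $F$ with $\Bbbk(F)[[u]]$, so that $z$ becomes a vector of power series in $u$. Choose a transcendence basis $y_2,\dots,y_m$ of $\Bbbk(F)$ over $\Bbbk$, and substitute $u=ty_1$. This defines $\psi$ over $E:=\Bbbk(F)(y_1)((t))$. We let $\partial_j$ and $\partial/\partial y_i$ act on coefficients.

Then $A=A(F)$ and $\lambda=\operatorname{ord}_Ff$. The number of vanishing $e_i$ is the dimension of the image of $F$. If $F$ is exceptional, then $e_{m-1}\ge1$, so $\lambda\ge A>e_m$. For a multiple component, $e_m=1$ and $\lambda\ge2$. If the image of $F$ is $\{0\}$, then $y_1\partial\psi/\partial y_1=t\,\partial\psi/\partial t$ shows that $e_1=\min_l\operatorname{ord}\psi_l\ge1$. This proves 1.

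For 2., formal Taylor expansion with respect to the $X_j$ and $Y_i$ embeds $O$ in $S:=O[[s_1,\dots,s_q,y_1,\dots,y_m]]$ and turns the derivations into partial derivatives. The image of $\Bbbk$ lies in $O[[s]]$. The ideal of $i\times i$ minors of $\partial\psi/\partial y$ is $t^{A_i}S$, and this persists under changes of the $y$-coordinates.

Suppose that (7) holds for the first $i-1$ rows, and that the remaining square block is divisible by $t^{e_{i-1}}$. Column operations show that the entries of this block generate $t^{e_i}S$. Since $S$ is local, we can permute the remaining rows and columns so that $\partial\psi_i/\partial y_i$ is $t^{e_i}$ times a unit. Replace $y_i$ by the coordinate

$$t^{-e_i}\big(\psi_i-\psi_i|_{y_i=\dots=y_m=0}\big).$$

Then (7) holds for the first $i$ rows, and the next block is divisible by $t^{e_i}$. At the end of the induction, take the fraction field of $S$ with its $t$-adic valuation and the partial derivatives in the new coordinates. □

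Fix a normal frame. Let $D_1,\dots,D_m$ be the $E$-linear combinations of the $Y_i$ with $D_l\psi_l=1$ and $D_l\psi_i=0$ for $i\ne l$. For $h=\sum c_j\partial_jf\in T$, put

$$X_h:=\sum_jc_jX_j,\qquad\delta_h:=X_h-\sum_l(X_h\psi_l)D_l .$$

Then $\delta_h\psi=0$ and $\delta_hf(\psi)=h(\psi)$. The $D_l$ commute with each other and with every $\delta_h$, since each commutator is a combination of the $Y_i$ that annihilates $\psi$.

Let $E_r:=\{u\in E:D_lu=0\ \forall l>r\}$. For $u\in E_r$, the triangular form (7) gives

$$\operatorname{ord}D_lu\ge\operatorname{ord}u-e_r,\qquad \operatorname{ord}\delta_hu\ge\operatorname{ord}u-e_r . \tag{8}$$

In a centred frame, $X_h\psi\in t^{e_1}O^m$, so the second bound improves to $\operatorname{ord}u-e_r+e_1$.

Let $P\in\Bbbk[z]$ be nonzero, with lexicographically largest exponent $\alpha$, where $z_m$ is compared first. Applying $D_m^{\alpha_m},\dots,D_1^{\alpha_1}$ in turn to $P(\psi)$ produces a nonzero element of $\Bbbk$. By (8),

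$$\operatorname{ord}P(\psi)\le\langle e,\alpha\rangle . \tag{9}$$

Taking $u=f(\psi)$ in (8), we conclude that

$$\Gamma(e,\lambda-e_m)\ \text{ is free.} \tag{10}$$

**Corollary 4.1** *If $d\ge2m$, then $\operatorname{codim}\mathcal B\ge N_{m-1}$.*

**Proof.** Let $Z$ be a component of $\mathcal B$. It is invariant under projective transformations, so its generic member has a non-rational point in the affine chart. Take a normal frame with $\lambda>e_m$. Since $\lambda-e_m\ge A_{m-1}$, Lemma 2.1 (1.) applies after rescaling to the exponents in (10) with $\alpha_m=0$. □

The loss of $e_m$ in (10) costs the factor of four. The remainder of this section recovers it.

### 4.2 Two reductions

The first reduction removes the last variable. The price depends on the degree in that variable, but its mean under the geometric distribution is always $e_r$.

**Lemma 4.2** *Let $u\in E_r$ in a normal frame, $r\ge1$. There are numbers $\kappa_j\in[0,(j+1)e_r]$, $j\in\mathbb N$, with*

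$$\sum_{j\ge0}2^{-j-1}\kappa_j=e_r, \tag{11}$$

*and, for each $j$, an extension $E'$ and an element $u'\in E'_{r-1}$ with the following properties:*

1. *$\operatorname{ord}u'\ge\operatorname{ord}u-\kappa_j$.*
2. *If $\delta_hu=P(\psi)$, where $P\in\Bbbk[z_1,\dots,z_r]$ has degree at most $j$ in $z_r$, then $\delta_hu'=(\partial^jP/\partial z_r^j)(\psi)$.*

**Proof.** Put $c_l:=\operatorname{ord}D_r^lu$. Let $s_j$ be the least integer $s\ge0$ such that $c_{l+1}\ge c_l-s$ for all $l>j$. By (8), $e_r\ge s_0\ge s_1\ge\cdots$. Define

$$\kappa_j:=e_r+s_0+\dots+s_{j-1}-s_j . \tag{12}$$

Each $s_l$ has total coefficient $\sum_{j>l}2^{-j-1}-2^{-l-1}=0$ in the sum (11), which proves (11).

Fix $j$ and write $s:=s_j$. Let $E'$ be the fraction field of $O[[w]]$ with the $t$-adic valuation. The derivations of $E$ act on coefficients. Consider the series

$$u_l:=\sum_{i\ge0}D_r^{l+i}u\,\frac{(t^sw)^i}{i!}\qquad(l\ge j).$$

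Their coefficients have orders bounded below, so they belong to $E'$. Moreover, $\operatorname{ord}u_l=c_l$ for $l>j$, and

$$\operatorname{ord}u_j=\min\{c_j,c_{j+1}+s\}\ge\operatorname{ord}u-\kappa_j .$$

If $s>0$, choose $l>j$ with $c_{l+1}=c_l-s<\infty$, and put $U:=u_l$. If $s=0$, put $U:=\psi_r+w$. In both cases,

$$\operatorname{ord}\partial_wU=\operatorname{ord}U<\infty,\qquad D_rU=t^{-s}\partial_wU,\qquad D_iU=0\quad(i>r).$$

Replace each derivation $\theta$ by

$$\theta^\sharp:=\theta-\frac{\theta U}{\partial_wU}\,\partial_w .$$

This operation is $E$-linear in $\theta$ and does not change $\theta$ on $E$. The derivations $X_i^\sharp,Y_i^\sharp$ preserve the valuation ring. They commute, because their commutators are multiples of $\partial_w$ that annihilate $U$. So they define an extension of the frame.

Put $u':=u_j$. Since $D_ru'=t^{-s}\partial_wu'$, we have $D_r^\sharp u'=0$. Also $D_i^\sharp u'=0$ for $i>r$. Finally, in the situation of 2., $\delta_hD_r^lu=D_r^lP(\psi)=0$ for $l>j$. Hence $\delta_hU=0$ and $\delta_h^\sharp u'=\delta_hu_j=D_r^jP(\psi)$. □

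The second reduction replaces the loss $e_r-e_1$ of a centred frame by $e_r-e_{k+1}$, at the price of at most $m^{k+1}$ linear conditions. The *initial exponent* of a polynomial is its exponent of lowest degree, with ties broken lexicographically.

**Lemma 4.3** *In a normal centred frame, let $0\le k<r$ and $u\in E_r$. Let $J\subset\Bbbk[z_1,\dots,z_r]$ be a finite-dimensional space, each element $P$ of which satisfies $P(\psi)=\delta_hu$ for some $h\in T$. Let $0<b\le\operatorname{ord}u-e_r+e_{k+1}$.*

*Then there are a field $K\supset\Bbbk$, a subspace $J'\subset J\otimes K$ of codimension at most $m^{k+1}$, and $w\in\mathbb R_+^r$ such that*

$$\sum w_i\le A':=A_r+k\,e_{k+1}/m$$

*and no nonzero element of $J'$ has its initial exponent in $\Gamma(w,b)$.*

**Proof.** Choose a basis $P_a$ of $J$ and elements $h_a\in T$ with $P_a(\psi)=\delta_{h_a}u$. Put $V_{al}:=X_{h_a}\psi_l\in O$. Then

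$$P_a(\psi)=X_{h_a}u-\sum_{l\le r}V_{al}D_lu . \tag{13}$$

Formal Taylor expansion with respect to $Y_1,\dots,Y_r$ is a $\Bbbk$-algebra homomorphism $E\to E[[y_1,\dots,y_r]]$. We denote it by a hat, and define the order of a series as the least order of its coefficients. The hat preserves orders.

We have $Y_iV_{al}=X_{h_a}Y_i\psi_l\in t^{e_i}O$. Therefore every term of $\hat V_{al}$ involving some $y_i$ with $i>k$ has order at least $e_{k+1}$.

Let $M$ be the module of vectors $(c_a)$ over $O$ such that, for every $l\le r$, the series $\sum_ac_a\hat V_{al}$ contains no monomial of degree below $m$ in $y_1,\dots,y_k$ alone. It is saturated and has corank at most $m^{k+1}$.

Now replace $y_i$ by $t^{e_{k+1}/m}y_i$ for $i\le k$, and let $\omega(y)$ be the resulting image of $(\hat\psi_1,\dots,\hat\psi_r)$. For $c\in M$, the series $\sum_ac_a\hat V_{al}$ acquire order at least $e_{k+1}$. So (8) and (13) give

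$$\operatorname{ord}\sum_ac_aP_a(\omega)\ge b\quad(c\in M),\qquad\operatorname{ord}\det\frac{\partial\omega}{\partial y}=A'. \tag{14}$$

After completing and extending the residue field, we may take the coefficient ring to be $K[[\tau]]$, where $\tau^m=t$ and $K\supset\Bbbk$ is algebraically closed. Let $J'$ be the reduction modulo $\tau$ of the polynomials in (14). It has the required codimension because $M$ is saturated. Put

$$I:=\{P\in K[\tau,z_1,\dots,z_r]:\operatorname{ord}P(\tau,\omega)\ge b\}.$$

Since the frame is centred, $I$ is primary to the origin. Also $J'\subset\bar I:=I|_{\tau=0}$.

We claim that $\operatorname{lct}_0(\bar I)\le c_0:=A'/b$. Suppose not, and take a log resolution of $\tau$, $I$ and the maximal ideal. Substitution of $(\tau,\omega)$ defines a valuation on $K(\tau,z)$, since the Jacobian in (14) is nonzero. Near its centre on the resolution there are coordinates $\pi_0,\dots,\pi_r$ in which

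$$\frac{d\tau}\tau\wedge dz=\text{unit}\cdot\prod_i\pi_i^{a_i}\bigwedge_i\frac{d\pi_i}{\pi_i},\qquad I=\Big(\prod_i\pi_i^{b_i}\Big).$$

By (F4), $a_i\ge c_0b_i$ whenever $\operatorname{ord}\pi_i>0$. The inequality is strict for at least one such index, because the centre lies on an exceptional divisor. Evaluate the form on the derivations $\tau\partial_\tau,\partial_{y_1},\dots,\partial_{y_r}$, none of which decreases the order. This gives

$$A'\ge\sum_ia_i\operatorname{ord}\pi_i>c_0\sum_ib_i\operatorname{ord}\pi_i\ge c_0b=A',$$

a contradiction. The lemma now follows by applying (F3) and (F5) to the initial ideal of $\bar I$. □

We also need to choose the frame well.

**Lemma 4.4** *Take a normal centred frame for which $A$ is minimal among all centred frames. If $f$ has multiplicity less than $m$ at $0$, then:*

1. *$e_1<e_m$.*
2. *Lemma 4.2, applied to $u=f(\psi)$ and $r=m$, gives $\kappa_0=0$.*
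3. *The set $\{\alpha:\alpha_m=0,\ \langle e,\alpha\rangle<A+e_1-e_{m-1}\}$ is free.*

**Proof.** Suppose that all $e_i$ are equal. Then $t^{-e_1}\psi$ has a unit Jacobian, so the residues of its components are algebraically independent over $\Bbbk$. Hence $\lambda=e_1\operatorname{mult}_0f<me_1=A$, which is impossible.

By (12), assertion 2. says that $s_0=e_m$. Suppose instead that $s_0\le e_m-1$. Adjoin a variable $w$, with the Gauss valuation on $E(w)$. Replace $\psi_m$ by $\psi_m+t^{e_m-1}w$ and $Y_m$ by $\partial_w$. The new Jacobian is triangular, and its determinant has order $A-1$. For $l\ge1$, the coefficient of $w^l$ in the new value of $f$ has order

$$c_l+l(e_m-1)\ge c_1+e_m-1\ge\lambda-1 .$$

The constant coefficient has order $\lambda$. Since $e_m-1\ge e_1$, we have obtained a centred frame with smaller $A$, a contradiction.

Thus Lemma 4.2 with $j=0$ provides $u'\in E'_{m-1}$ with $\operatorname{ord}u'\ge A$, such that $\delta_hu'=h(\psi)$ for all $h\in T$ independent of $z_m$. The centred form of (8), together with (9), gives 3. □

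### 4.3 The codimension in high dimension

Let $\Sigma\subset\mathcal P_{\mathbb C}$ consist of $0$ and the polynomials with a non-rational point at the origin. It is closed by (F2). It contains the linear space $\Sigma_0$ of polynomials vanishing to order at least $m$, which has codimension $N_m$.

**Theorem 4.1** *There is $m_0$ such that, for $m\ge m_0$ and $d\ge2m$, every irreducible component of $\Sigma$ other than $\Sigma_0$ has codimension greater than $N_m$. In particular, $\operatorname{codim}\Sigma=N_m$ and $\operatorname{codim}\mathcal B\ge n^*(m)$.*

**Proof.** Otherwise, there is a sequence $m\to\infty$, with degrees $d\ge 2m$ and components $Z\ne\Sigma_0$, such that

$$\operatorname{codim}T\le N:=N_m. \tag{15}$$

By (F2), the generic member $f$ is non-rational at $0$. Its multiplicity there is less than $m$. We pass to subsequences without relabelling.

Suppose first that Lemma 4.1 gives a frame with $e_1=0$. In (10), take $\alpha_m=0$ and any $\alpha_1\le m/2$. Apply Lemma 2.1 (2.) to the other $m-2$ coordinates, whose weights sum to at most $\lambda-e_m$. This gives at least $(1-o(1))(m/2)N_{m-2}$ exponents of degree at most $2m$, contrary to (15).

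So centred frames exist, and we choose one as in Lemma 4.4. From now on we rescale $\operatorname{ord}$ so that $A=m$. The $e_i$ then have mean $1$.

*Step 1: $e_m<5$ for large $m$.* By Lemma 4.4 (3.), the exponents with $\alpha_{m-1}=\alpha_m=0$ and $\langle e,\alpha\rangle<A_{m-2}+e_m$ form a free set. We have $A_{m-2}\le m-2$. If $e_m\ge5$, Lemma 2.1 (2.) yields $\operatorname{codim}T\ge(2^5-o(1))N_{m-2}=(2-o(1))N$, contrary to (15).

We may therefore assume that $e_m\to1+x$ for some $x\ge0$.

*Step 2: for each $\eta>0$ there is $k=k(\eta)\ge1$ such that, for large $m$,*

$$1-\eta<e_{k+1}\le e_{m-k}<1+\eta. \tag{16}$$

Suppose that $k$ of the weights lie outside $(1-\eta,1+\eta)$, and let them converge to $\bar e_1,\dots,\bar e_k$. By (10), $\Gamma(e,m-5)$ is free. Fix the exponents $\beta\in\mathbb N^k$ of the corresponding variables, and rescale the other $r=m-k$ weights to have sum $r$. Their threshold becomes

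$$r+\sum_i\bar e_i(1-\beta_i)-5+o(1).$$

Apply Lemma 2.1 (2.), sum over finitely many $\beta$, and let this finite set increase. By (15),

$$1\ge4^{-k}\,2^{-5}\sum_\beta2^{\sum_i\bar e_i(1-\beta_i)}=2^{-5}\prod_{i=1}^k\frac1{4\cdot2^{-\bar e_i}(1-2^{-\bar e_i})}.$$

Each factor is at least $1+c(\eta)$ with $c(\eta)>0$, and is infinite if $\bar e_i=0$. This bounds $k$ and proves (16).

*Step 3: $x=0$.* Fix $\eta$, and put $k:=k(\eta)$ and $r:=m-k$. For $\beta=(\beta_m,\dots,\beta_{r+1})$, apply Lemma 4.2 successively to $f(\psi)$ with $j=\beta_m,\dots,\beta_{r+1}$. Denote the successive prices by $\kappa^{(i)}$. Here $\kappa^{(i)}$ depends only on $\beta_m,\dots,\beta_i$. In an extension $E'$, we obtain $u_\beta\in E'_r$ with

$$\operatorname{ord}u_\beta\ge m-\sum_{i>r}\kappa^{(i)} .$$

Regard the elements of $T$ as polynomials in $z_{r+1},\dots,z_m$. Among those whose exponents are all lexicographically at most $\beta$, take the coefficient of $z^\beta$. These coefficients form a space $J_\beta$ of polynomials of degree at most $d-|\beta|$ in $z_1,\dots,z_r$, and

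$$\operatorname{codim}T=\sum_{|\beta|\le d}\operatorname{codim}J_\beta .$$

By Lemma 4.2 (2.), the pair $(u_\beta,J_\beta)$ satisfies the hypothesis of Lemma 4.3. By (16), for fixed $\beta$ and large $m$ we may take $b=m-\sum_i\kappa^{(i)}-2\eta$. The corresponding sum of weights is $A'=m-\sum_{i>r}e_i+o(1)$.

By a diagonal argument, assume that the last $k$ weights and all the prices converge, and use the same symbols for their limits. Identity (11) survives because $\kappa_j\le5(j+1)$. Since $m^{k+1}=o(N)$, Lemmas 4.3 and 2.1 (2.) give

$$\liminf\frac{\operatorname{codim}J_\beta}N\ge4^{-k}\,2^{\sum_{i>r}(e_i-\kappa^{(i)})-2\eta}.$$

Let the $\beta_i$ be independent, with $\mathbb P(\beta_i=j)=2^{-j-1}$, and put $W_i:=e_i-\kappa^{(i)}+\beta_i-1$. Summing over $\beta$ and using (15), we obtain

$$1\ge2^{-2\eta}\,\mathbb E\,2^{W_m+\dots+W_{r+1}} .$$

By (11), each $W_i$ has conditional mean zero given $\beta_m,\dots,\beta_{i+1}$. Jensen's inequality therefore bounds the expectation below by $\mathbb E\,2^{W_m}$.

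On the event $\beta_m=0$, which has probability $1/2$, Lemma 4.4 (2.) gives $W_m=x$. On its complement, $W_m$ has mean $-x$. Hence

$$1\ge2^{-2\eta}\,(2^x+2^{-x})/2 .$$

As $\eta$ was arbitrary, $x=0$.

*Step 4: the projection of $T$ to the terms of degree below $m$ has dimension $o(N)$.* Let $\eta\to0$ so slowly that (16) holds with $k=o(m)$ and $m^{k+1}=o(N)$. Apply Lemma 4.3 with $r=m$, $u=f(\psi)$, $J=T$ and $b=m-e_m+e_{k+1}$. By Step 3, both $b$ and $A'$ equal $m+o(1)$.

After rescaling, we obtain $w$ with $\sum w_i\le m$ and $b'=m+o(1)$ such that the initial exponents of $J'$ avoid $\Gamma'(w,b')$. Therefore

$$\#\Gamma'(w,b')\le\operatorname{codim}T+m^{k+1}\le(1+o(1))N .$$

By Lemma 2.1 (3.), $J'$ has only $o(N)$ initial exponents of degree below $m$. Their number is the dimension of the projection of $J'$. Since $J'$ has codimension $o(N)$ in $T\otimes K$, the claim follows.

*Step 5: the contradiction.* Consider the exponents with

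$$\alpha_1=3,\quad\alpha_{m-1}=\alpha_m=0,\quad\sum_{i=2}^{m-2}\alpha_i=m-3,\quad\sum_{i=2}^{m-2}e_i\alpha_i\le\sum_{i=2}^{m-2}e_i .$$

They have degree $m$. By Lemma 2.2, there are at least $cN_{m-3}\ge c'N$ of them, with $c'>0$ independent of $m$. Since $e_1<e_m$, each satisfies

$$\langle e,\alpha\rangle\le A+2e_1-e_{m-1}-e_m<A+e_1-e_{m-1}.$$

So they form a free set, by Lemma 4.4 (3.). Consequently, $T\cap(\Sigma_0\otimes\Bbbk)$ has codimension at least $c'N$ in $\Sigma_0\otimes\Bbbk$. Together with Step 4, this gives

$$\operatorname{codim}T\ge N-o(N)+c'N,$$

which contradicts (15).

Finally, the set of pairs (polynomial, non-rational point of $\mathbb P^m$) is a bundle over $\mathbb P^m$ with fibre $\Sigma$. Its projection $\mathcal B$ therefore has codimension at least $N_m-m$. □

## 5 The threshold for generic differentiability

For $P\in\mathcal P^p$, put $\varphi_P(x):=\mathbb P(g(x,\xi)+P(\xi)\le0)$.

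**Theorem 5.1** *Let $m\ge2$ and $d\ge2m$, and let $m_0$ be as in Theorem 4.1.*

1. *Suppose that $m\ge m_0$ and $n<n^*(m)$, or that $n<N_{m-1}$. Let $p$ be arbitrary and let $g$ satisfy (2). Then, for Lebesgue-almost every $P\in\mathcal P^p$, the function $\varphi_P$ is continuously differentiable on $\mathbb R^n$. Formula (6), with $g+P$ in place of $g$, holds at every $x\in\mathbb R^n$.*
2. *Suppose that $n\ge n^*(m)$. Then there are a single inequality $g_0$, affine in $x$, and $\varepsilon>0$ with the following property. If $g$ satisfies (2) and its coefficients are $\varepsilon$-close to those of $g_0$ in the $C^1$-norm on the unit ball, then there is a point at which $\varphi$ is neither differentiable nor locally Lipschitz continuous.*

**Proof.** For 1., let $\mathcal D\subset\mathcal P^p$ be the real algebraic set of tuples violating (RSCQ). Proportionality of two components has codimension $\dim\mathcal P-1\ge N_m$. The real points of $\mathcal B$ have real codimension at least $\operatorname{codim}\mathcal B$. By Theorem 4.1 or Corollary 4.1, therefore, $\operatorname{codim}\mathcal D>n$.

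The perturbations for which (RSCQ) fails at some $x$ form the image of $\mathcal D\times\mathbb R^n$ under the map $(G,x)\mapsto G-g(x,\cdot)$. This map is continuously differentiable, and $\mathcal D\times\mathbb R^n$ is a finite union of manifolds of dimension less than $\dim\mathcal P^p$. So the image is a null set. A homogeneous polynomial of degree $d\ge m$ belongs to $\mathcal B$. Theorem 3.1, including (6), thus applies at every $x$ for all other $P$.

For 2., it suffices to treat $n=n^*(m)$, since further variables can be held at zero. Put

$$F(z):=z_1^m-z_2^m+z_3^m+\dots+z_m^m .$$

Add real terms of degrees $m+1,\dots,d$ to obtain $f_0$ whose projective hypersurface is smooth away from the origin. This is possible by Bertini's theorem, because the origin is the only base point of the corresponding linear system. Define

$$g_0(x,z):=f_0(z)+\sum_\alpha x_\alpha z^\alpha .$$

The sum runs over all $|\alpha|<m$ except the exponents of $z_1^{m-1},\dots,z_m^{m-1}$. It has exactly $n^*(m)$ terms. We write $x_0$ for the constant term.

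Consider the map sending $(x,a)\in\mathbb R^n\times\mathbb R^m$ to the Taylor coefficients of $g_0(x,\cdot)$ at $a$ of order below $m$. It vanishes at $(0,0)$. Its derivative there is invertible, since translation in $z_i$ supplies the missing monomial $z_i^{m-1}$. For $g$ sufficiently close to $g_0$, the corresponding map therefore has a zero $(\bar x,a)$ near $(0,0)$. Thus

$$g(\bar x,a+z)=F_1(z)+O(\|z\|^{m+1}),$$

where $F_1$ is a form of degree $m$ close to $F$. In particular, $F_1$ has a regular real zero on the unit sphere.

As $\rho\to0$, the functions $u\mapsto\rho^{-m}g(\bar x,a+\rho u)$ converge to $F_1$ in $C^1$ on compact sets. So for small $\rho$ and $0<s\le\rho^m$, the set

$$\{z:\rho/2<\|z-a\|<2\rho,\ |g(\bar x,z)|\le s/2\}$$

has volume at least $c\rho^m(s/\rho^m)=cs$. Summing over $\rho=4^{-i}$ gives

$$\mathbb P(\|\xi\|<1,\ |g(\bar x,\xi)|\le s/2)\ge c's\log(1/s)$$

for small $s$.

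For small $\varepsilon$, we have $\partial g/\partial x_0\ge1/2$ on $\|z\|<1$. Also, the homogenization of $g(\bar x,\cdot)$ has no singular zero on the closure of the image of $\{\|z\|\ge1\}$ in $\mathbb S^m$. Changing $x_0$ by $s$ therefore changes the contribution of that region to $\varphi$ by $O(s)$. Let $\mathbf e_0$ be the unit vector corresponding to $x_0$. Then

$$\varphi(\bar x-s\mathbf e_0)-\varphi(\bar x+s\mathbf e_0)\ge c's\log(1/s)-O(s).$$

This excludes both differentiability and local Lipschitz continuity at $\bar x$. □

**Remark 5.1** *The set $\mathcal D$ is closed. In the range of Theorem 5.1 (1.), the systems satisfying (RSCQ) throughout a given compact set of decisions are therefore open as well as dense in the $C^1$-topology of the coefficients. We do not know whether Theorem 4.1 holds with $m_0=2$.*
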